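# On the average-case complexity of postoptimality analysis of 0/1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans showed that a 0/1 program is polynomially solvable if a minimal feasible solution, and the tolerances of every optimal solution for every cost vector, can be computed in polynomial time. We extend this theorem to procedures that are only approximately correct, and only most of the time. Let the $n$ cost coefficients be independent, sufficiently spread out and uniform on a fine scale. Suppose that a polynomial procedure misses, on average, at most $k$ of the $n$ tolerances by more than a prescribed additive margin. Then one solved random instance allows a new instance to be solved exactly, in polynomial time, with probability at least $1-5k-16/n$. If feasibility can be tested in polynomial time and $1\le k\le n/6$, then $(n/k)^{O(k)}$ solved instances, with polynomial work for each, give any fixed success probability below one for large $n$. For $k\ge\log n$ the order of this exponent is optimal among black-box algorithms. For the axial three-index assignment problem with uniform costs, no solved instance is needed if $k$ is below a small constant. The original theorem follows from the same argument, in a stronger form.

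*Keywords:* Postoptimality analysis; Computational complexity; Random costs

## 0. Introduction

The tolerance of a cost coefficient is the amount by which it can change before a given optimal solution ceases to be optimal. Van Hoesel and Wagelmans [14] proved that computing tolerances is as hard as solving the 0/1 program, provided that costs are positive and a minimal feasible solution is available. Either the allowable decreases or the allowable increases suffice. Ramaswamy and Chakravarti [12] independently treated costs of arbitrary sign. Schulz [13] later placed sensitivity analysis among fifteen problems that are polynomially equivalent to 0/1 optimization.

These results concern procedures that are correct on every input. The reduction in [14] asks for tolerances at cost vectors with artificially large or small entries, and at vectors with several optimal solutions. Under a typical cost distribution such vectors have negligible probability. The possibility therefore remains that postoptimality analysis is easy for almost all instances of a problem whose random instances are hard. We are not aware of an earlier result on this question. Random costs are considered by Friedlander [7], but his subject is the size of the stability radius, not the difficulty of computing it.

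In this paper we allow the procedure to err. The costs come from what we call a diffuse distribution; independent uniform costs on a large enough range are an example. The procedure has to answer only when the optimum is unique, and only up to an additive margin. On average it may miss $k$ of the $n$ tolerances, and its errors may be placed adversarially. We show that for small $k$ one solved instance suffices to solve most others in polynomial time. When feasibility can be tested, we also handle large $k$. For a fixed success probability the effort is then polynomial if $k$ is bounded, and $2^{o(n)}$ if $k=o(n)$. A black-box lower bound matches the exponent, up to a constant factor, for $\log n\le k\le n/6$.

Several ingredients come from earlier work. Changing the coefficients one at a time is the method of [14]. Resampling the entries of a random input has been used for dynamic graph problems by Henzinger et al. [9]. We exclude near-ties by the isolation argument of Mulmuley et al. [11] and Beier and Vöcking [2], and we correct errors by random differences in the manner of Blum et al. [3]. The treatment of large $k$ uses an entropy bound for a stationary walk, as in Alon et al. [1], and a change of measure as in importance sampling [4]. Building a solver size by size, from downward and random self-reductions, is an idea of Impagliazzo and Wigderson [10].

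Section 1 contains the main theorem and derives the theorem of [14]. Section 2 deals with large $k$. In Section 3 we dispense with solved instances for the three-index assignment problem, and Section 4 concludes.

## 1. Postoptimality analysis with few errors

We study the problem

$$\begin{array}{ll}\min & c\cdot x\\ \text{s.t.} & x\in X\subset\{0,1\}^n,\end{array}\tag{P}$$

where $n\ge2$, the costs are positive integers, and $X$ is nonempty and does not depend on $c$. Polynomial time refers to $n$, the description of $X$ and the lengths of the numbers involved. Randomized algorithms may draw uniform integers. Logarithms written $\log$ have base 2, and $\mathbf e_i$ is a unit vector.

For an optimal solution $x$, put $\Delta_i=\min\{c\cdot(y-x): y\in X,\ y_i\ne x_i\}$, where $\min\emptyset=\infty$. The *tolerance* of coefficient $i$ is

$$\tau_i(c,x)=\begin{cases}\min\{c_i,\Delta_i\}&\text{if }x_i=0,\\ \Delta_i&\text{if }x_i=1.\end{cases}$$

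In the first case this is the allowable decrease $l_i$ of [14], and we call it a *lower* tolerance. In the second case it is the allowable increase $u_i$, an *upper* tolerance. Changes in the opposite directions never affect optimality.

Fix a positive even integer $L$, the *mesh*. The *cell* of a nonnegative integer vector $z$ is

$$C(z)=\{Lz+w: w\in\{1,\dots,L\}^n\}.$$

A cost distribution is *diffuse* if it arises as follows. First draw $z_1,\dots,z_n$ independently, from distributions of finite support in which no value has probability above $n^{-4}$. Then draw $c$ uniformly from $C(z)$. For example, independent uniform costs on $\{1,\dots,LB\}$ are diffuse if $B\ge n^4$. They remain so if arbitrary fixed nonnegative multiples of $L$ are added to them.

Let $T(c,x,i)$ be a procedure, possibly randomized, that stops in polynomial time on every input and returns a rational number or $\infty$. We say that $T$ *errs at* $(c,i)$ if $c$ has a unique optimal solution $x$ and the answer differs from $\tau_i(c,x)$ by more than $L/10$. An infinite tolerance must be reported as $\infty$. Nothing is required of $T$ on other inputs. In the uniform example with $B=n^4$, the permitted margin is a fraction $1/(10n^4)$ of the cost range.

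**Theorem 1.** *Let $c^0$ and $c^n$ be drawn independently from two diffuse distributions with the same mesh. Let $c^i$ take its first $i$ components from $c^n$ and the others from $c^0$. Suppose that*

(a) *an optimal solution for $c^0$ is given, and*

(b) $\sum_{i=1}^n\Pr[T\text{ errs at }(c^{i-1},i)]\le k$.

*Then a randomized polynomial algorithm finds an optimal solution for $c^n$ with probability at least $1-5k-16/n$.*

The main case is that of equal distributions. Every $c^i$ then has this same distribution, and (b) says that the expected number of errors on one random instance is at most $k$. Thus, if $k\to0$, solving a single random instance makes almost all other instances on the same feasible set easy. The algorithm needs to know $L$, but not the distributions.

We prepare the proof with four lemmas.

For $F\subset\{0,1\}^n$, let $g(F,z)$ be the difference between the values $z\cdot x$ of the second best and the best element of $F$. Put $g(F,z)=\infty$ if $|F|\le1$. The first lemma is the isolation argument of [2, 11].

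**Lemma 1.** *If $z$ is drawn as in a diffuse distribution and $\ell\ge0$ is an integer, then $\Pr[g(F,z)\le\ell]\le(2\ell+1)n^{-3}$.*

**Proof.** Suppose that $g(F,z)\le\ell$, and let the two best elements differ in component $j$. Then the minima over $\{x\in F:x_j=0\}$ and $\{x\in F:x_j=1\}$ differ by at most $\ell$. Once the other components of $z$ are fixed, this confines $z_j$ to $2\ell+1$ values. Summing over $j$ gives the bound. □

Write $y\prec_z x$ if $z\cdot y<z\cdot x$, or if the values are equal and $y$ is lexicographically smaller than $x$. Let $x(z)$ be the first element of $X$ in this order. The *faces* of $X$ in direction $i$ are $X^{i,b}=\{x\in X:x_i=b\}$, $b=0,1$. Changing $z_i$ does not change the order within a face. Let $X^{-i}$ consist of the vectors of $X$ with component $i$ set to zero.

We call $z$ *$i$-regular* if $g(F,z)>n$ for each of the four sets $F=X,\ X^{i,0},\ X^{i,1},\ X^{-i}$. By Lemma 1, each of these conditions fails with probability at most $3/n^2$. We will repeatedly use that, for 0/1 vectors $x$ and $y$,

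$$z\cdot(y-x)>n\quad\Longrightarrow\quad c\cdot(y-x)>0\ \text{ for all }c\in C(z).\tag{1}$$

This holds because $|w\cdot(y-x)|\le nL$.

**Lemma 2.** *Let $z$ be $i$-regular and let $x=x(z)$. Then $x$ is the unique optimal solution throughout $C(z)$, and there is a vector $y\in\{0,1\}^n$ such that*

(i) *either $\tau_i(c,x)=c\cdot(y-x)$ throughout $C(z)$, or $y=x$ and $\tau_i(c,x)=\infty$ throughout $C(z)$;*

(ii) *if $z'\ge0$ differs from $z$ only in component $i$, then $x(z')$ is the first of $x$ and $y$ in the order $\prec_{z'}$.*

**Proof.** Uniqueness follows from (1). Note also that $x\prec_{z'}x+\mathbf e_i$ for every $z'\ge0$ when $x_i=0$.

If the face not containing $x$ is empty, then $x(z')=x$. We take $y=x$ if $x_i=1$, and $y=x+\mathbf e_i$ if $x_i=0$.

Otherwise let $y^*$ be the best element of that face for $z$. By (1), $\Delta_i=c\cdot(y^*-x)$ throughout $C(z)$. Moreover, $x(z')\in\{x,y^*\}$. If $x_i=1$, we take $y=y^*$.

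If $x_i=0$, put $\bar y=y^*-\mathbf e_i$, so that

$$\tau_i(c,x)=c_i+\min\{0,\ c\cdot(\bar y-x)\}.$$

One of $x$ and $\bar y$ is the best element of $X^{-i}$. Hence either $\bar y=x$ or $|z\cdot(\bar y-x)|>n$. If $z\cdot(\bar y-x)<-n$, then by (1) we can take $y=y^*$. In the remaining cases $\tau_i(c,x)=c_i$ throughout the cell and $x\prec_{z'}y^*$ for every $z'$ as in (ii). We then take $y=x+\mathbf e_i$. □

So the tolerance is a linear function on the cell, and its coefficients determine the next optimal solution. The following procedure $READ(z,x,i)$ recovers them. For each $j$, it repeats this experiment $150n$ times:

1. Draw $c=Lz+w$ uniformly from the half of $C(z)$ in which $w_j\le L/2$, and put $c'=c+(L/2)\mathbf e_j$.
2. Round $(T(c',x,i)-T(c,x,i))/(L/2)$ to the nearest integer and record it as a vote. If either answer is $\infty$, the vote is 0.

Let $d_j$ be a most frequent vote. The output is $x+d$ if this is a 0/1 vector, and $x$ otherwise.

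Let $\rho(z,i)$ be the probability that $T$ errs at $(c,i)$ when $c$ is uniform on $C(z)$.

**Lemma 3.** *Suppose that $x$ is the unique optimal solution throughout $C(z)$, that $y$ satisfies Lemma 2(i), and that $\rho(z,i)\le1/5$. Then $READ(z,x,i)$ returns $y$ with probability at least $1-ne^{-3n}$.*

**Proof.** The vectors $c$ and $c'$ are uniform on the two halves of the cell. Their error probabilities therefore add up to $2\rho(z,i)\le2/5$. If neither call errs and the tolerance is finite, the quotient is within $2/5$ of $y_j-x_j$. If neither errs and the tolerance is infinite, the vote is $0=y_j-x_j$. Thus each vote is correct with probability at least $3/5$. By Hoeffding's inequality, the correct votes fail to form a majority with probability at most $\exp(-2\cdot150n/100)=e^{-3n}$. Now sum over $j$. □

Given $z^0$ and $z^n$, let $z^i$ take its first $i$ components from $z^n$ and the others from $z^0$. A *sweep* starts with a solution $x$ and performs the following step for $i=1,\dots,n$.

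- If $x_i=0$ and $z^n_i\ge z^0_i$, or if $x_i=1$ and $z^n_i\le z^0_i$, keep $x$.
- Otherwise compute $y=READ(z^{i-1},x,i)$, and replace $x$ by $y$ if $y\prec_{z^i}x$.

When membership in $X$ can be tested, a *checked* sweep also discards every $y\notin X$. We call $z$ *$i$-sound* if it is $i$-regular and $\rho(z,i)\le1/5$.

**Lemma 4.** *Let a sweep start with $x(z^0)$. It returns $x(z^n)$ with probability at least $1-2^{-n}$ in each of the following cases.*

(i) *For every $i$, the vector $z^{i-1}$ is $i$-sound.*

(ii) *The sweep is checked and, for every $i$, either $z^{i-1}$ is $i$-sound or $x(z^{i-1})=x(z^i)$.*

**Proof.** Suppose that step $i$ begins with $x=x(z^{i-1})$. If $READ$ is not called, the change favors the face containing $x$, so $x=x(z^i)$. If it is called and $z^{i-1}$ is $i$-sound, Lemmas 2 and 3 show that the step ends with $x(z^i)$, except with probability $ne^{-3n}$. Discarding an infeasible $y$ does no harm here, since $x(z^i)$ is feasible. Finally, if $x(z^i)=x$ and the sweep is checked, then no feasible $y$ precedes $x$, so $x$ is kept whatever $T$ answers. The total failure probability is at most $n^2e^{-3n}\le2^{-n}$. □

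**Proof of Theorem 1.** Let $C(z^i)$ be the cell containing $c^i$. We sweep from $z^0$ to $z^n$, starting with the given solution.

Conditional on $z^{i-1}$, the vector $c^{i-1}$ is uniform on its cell. Markov's inequality and Lemma 1 therefore give

$$\Pr[z^{i-1}\text{ is not }i\text{-sound}]\le5\Pr[T\text{ errs at }(c^{i-1},i)]+12/n^2.\tag{2}$$

Let $\Gamma$ be the event that every $z^{i-1}$ is $i$-sound, that $g(X,z^n)>n$, and that the sweep started with $x(z^0)$ returns $x(z^n)$. By (2) and Lemmas 1 and 4,

$$1-\Pr[\Gamma]\le5k+12/n+3/n^2+2^{-n}\le5k+16/n.$$

On $\Gamma$, it follows from (1) that $x(z^0)$ and $x(z^n)$ are the unique optimal solutions for $c^0$ and $c^n$. In particular, the given solution is $x(z^0)$, and the output is optimal. The sweep makes $O(n^3)$ calls to $T$ and runs in polynomial time. □

The same lemmas give a worst-case statement. With $L=2$ and an exact procedure, it reduces to Theorems 1 and 2 of [14].

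**Corollary 1.** *Suppose that a minimal feasible solution can be found in polynomial time. Suppose also that $\rho(z,i)\le1/5$ for all $z$ and $i$, where errors are counted only for lower tolerances, or only for upper tolerances. Then, for every positive rational cost vector, (P) can be solved in polynomial time with probability at least $1-2^{-n}$. If $T$ is deterministic and makes no such errors, the algorithm is deterministic.*

**Proof.** Scale the cost vector $\bar c$ so that its entries are integers greater than $n$. Let $x^0$ be a minimal feasible solution. Following [14], we choose a vector $a$ for which $x^0$ is the unique optimal solution:

- For lower tolerances, put $a_i=\bar c_i$ if $x^0_i=1$, and $a_i=1+\sum_j\bar c_j$ otherwise. Then $a\ge\bar c$.
- For upper tolerances, put $a_i=1$ if $x^0_i=1$, and $a_i=n+1$ otherwise. Then $a\le\bar c$.

In both cases uniqueness holds because every other feasible solution has a one where $x^0$ has a zero. Define

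$$z^0_i=(n+1)(2^na_i+2^{i-1}),\qquad z^n_i=(n+1)(2^n\bar c_i+2^{i-1}).$$

Under each $z^i$, the values of distinct 0/1 vectors are distinct multiples of $n+1$. Hence all regularity conditions hold. Furthermore, $x(z^0)=x^0$, and $x(z^n)$ is optimal for $\bar c$.

All components move in the same direction, so the sweep asks for only one kind of tolerance. We may therefore regard $T$ as exact for the other kind, and Lemma 4(i) applies. If $T$ makes no errors, one fixed pair $c,c'$ for each $j$ suffices in $READ$. □

With equal distributions, Theorem 1 uses both kinds of tolerances. For uniform costs either kind suffices, at the price of a smaller error rate.

**Proposition 1.** *Let the costs be independent and uniform on $\{1,\dots,Ln^4\}$, and let membership in $X$ be decidable in polynomial time. Suppose that $T$ provides only lower tolerances, or only upper tolerances, and makes on average at most $k$ errors on these. Given one solved random instance, an independent instance can be solved in polynomial time with probability at least $1-5n^5k-O(1/n)$.*

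**Proof.** We modify step $i$ of the sweep. Let $z(\zeta)$ be $z^{i-1}$ with component $i$ replaced by $\zeta$. Call $READ(z(\zeta),x,j)$ for all $0\le\zeta<n^4$ and all $j$ whose tolerance is of the kind provided. Among $x$ and the feasible outputs, keep the first in the order $\prec_{z^i}$.

By Lemma 1 and uniformity, the following all hold with probability $1-O(1/n)$:

- $g(X,z^i)>n$ for $i=0,\dots,n$;
- $g(X^{i,b},z^{i-1})>2n+1$ for all $i$ and $b$;
- all components of $z^0$ and $z^n$ exceed $2n+1$.

Count in $\rho$ only errors of the kind provided. For fixed $i$, the expected number of pairs $(\zeta,j)$ with $\rho(z(\zeta),j)>1/5$ is at most $5n^4k$. So, except with probability $5n^5k$, no step has such a pair. Assume all these properties.

Let $x=x(z^{i-1})$ and $y=x(z^i)$. If $x=y$, the step is correct. Otherwise $x_i\ne y_i$. As $\zeta$ moves from $z^0_i$ to $z^n_i$, the difference $z(\zeta)\cdot(y-x)$ falls in unit steps from more than $n$ to below 0. Let $z^*$ be the point at which it equals $n+1$.

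By the condition on the faces, every solution other than $x$ and $y$ is worse than $y$ by more than $n$ at $z^*$. Thus $x$ is best and $y$ is second best throughout $C(z^*)$. Each of $x$ and $y$ is optimal for some positive vector, so neither is componentwise below the other. Hence there is an index $j$ with $x_j\ne y_j$ whose tolerance is of the kind provided. On $C(z^*)$ we have

$$\Delta_j=c\cdot(y-x)\le(2n+1)L<c_j,$$

so $\tau_j(c,x)=c\cdot(y-x)$. By Lemma 3, the call $READ(z^*,x,j)$ returns $y$ except with probability $ne^{-3n}$. Summing over the steps and applying (1) to $z^0$ and $z^n$ completes the proof. □

## 2. Postoptimality analysis with many errors

Theorem 1 says nothing once $k\ge1/5$. For larger $k$ almost every sweep may meet an error, and repeating a call need not remove it. We show that sweeps from several solved instances overcome this.

**Theorem 2.** *Let $n\ge12$, $1\le k\le n/6$ and $0<\eta<1$. Let membership in $X$ be decidable in polynomial time. Suppose that $T$ makes on average at most $k$ errors on an instance from a diffuse distribution, and that optimal solutions are given for*

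$$N\ge2\ln(1/\eta)\,(n/k)^{6k/\eta}$$

*independent instances from this distribution. Then a further independent instance can be solved with probability at least $1-2\eta-6/n^2$, in time $N$ times a polynomial.*

For bounded $k$ and fixed $\eta$, the algorithm is polynomial. If $k=o(n)$, we can let $\eta$ tend to zero slowly and obtain $N=2^{o(n)}$. Hence, if random instances cannot be solved in subexponential time with the help of subexponentially many solved ones, no polynomial procedure gets a fraction $1-o(1)$ of the tolerances right.

**Proof of Theorem 2.** We run a checked sweep from each solved instance to the new one and return the best result. All results are feasible, so one successful sweep is enough.

Let $\pi$ be the distribution of $z$. We will construct a dependent pair $(z^0,z^n)$, with both marginals equal to $\pi$, that always satisfies Lemma 4(ii). We then compare it with an independent pair. The construction is used only in the analysis.

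Define the *label* $\lambda_i(z)$ to be $*$ if $z$ is $i$-sound, and to be the bit $x_i(z)$ otherwise. Put $\beta_i=\Pr[\lambda_i(z)\ne*]$. By (2),

$$\sum_i\beta_i\le5k+12/n\le6k.$$

Draw $z^0$ from $\pi$. For $i=1,\dots,n$, obtain $z^i$ from $z^{i-1}$ by redrawing component $i$, conditional on $\lambda_i$ keeping its value. Each step resamples within the blocks of a partition, so every $z^i$ has distribution $\pi$.

If $\lambda_i(z^{i-1})\ne*$, then $x(z^{i-1})$ and $x(z^i)$ lie in the same face in direction $i$. They are then equal, since the order within that face has not changed. So the condition of Lemma 4(ii) always holds.

Let $Q$ be the distribution of $(z^0,z^n)$. Let $p_i(z)$ be the probability that an unconditional redrawing of $z_i$ preserves $\lambda_i(z)$. The pair $(u,v)=(z^0,z^n)$ determines all the $z^i$, and on the support of $Q$ we have

$$Q(u,v)=\pi(u)\pi(v)W(u,v),\qquad W(u,v)=\prod_{i=1}^n\frac1{p_i(z^{i-1})}\ge1.\tag{3}$$

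Since $z^{i-1}$ has distribution $\pi$, the expectation of $-\log p_i(z^{i-1})$ is the conditional entropy of $\lambda_i(z)$ given the components other than $i$. This is at most the entropy of $\lambda_i(z)$. With $h$ denoting the binary entropy function, that entropy is at most

$$h(\beta_i)+\beta_i\le\beta_i\log(2e/\beta_i).$$

The right-hand side is concave and increasing on $[0,1]$. Therefore

$$\mathbb E_Q[\log W]\le6k\log\frac{2en}{6k}\le H,\qquad\text{where }H=6k\log(n/k).$$

Let $G$ be the set of pairs $(u,v)$ in the support of $Q$ with $W(u,v)\le2^{H/\eta}$, $g(X,u)>n$ and $g(X,v)>n$. By Markov's inequality and Lemma 1,

$$Q(G)\ge1-\eta-6/n^2.$$

Let $q(v)$ be the conditional $Q$-probability of $G$ given $z^n=v$. Since $z^n$ has distribution $\pi$, (3) gives

$$\pi\{u:(u,v)\in G\}\ge2^{-H/\eta}q(v).$$

Now return to the algorithm, and let the new instance lie in $C(v)$. If a solved instance lies in $C(u)$ with $(u,v)\in G$, then by (1) and Lemma 4(ii) its sweep succeeds with probability at least $1/2$. Given the new instance, the $N$ sweeps are independent. They all fail with probability at most $e^{-\alpha q(v)}$, where

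$$\alpha=N2^{-H/\eta-1}\ge\ln(1/\eta).$$

By convexity, $e^{-\alpha q}\le1-q+e^{-\alpha}$ for $0\le q\le1$. Averaging over $v$ bounds the failure probability by $1-Q(G)+\eta\le2\eta+6/n^2$. □

The next theorem shows that the exponent cannot be improved in general. A *black-box algorithm* receives $N$ independent solved instances and a new instance. Its only other access to $X$ consists of at most $q$ calls to $T$ and to a membership test. Both are treated as oracles, and the algorithm's own computation is unrestricted.

**Theorem 3.** *There is a constant $\gamma>0$ such that, for $48\le k\le n/6$, there are a diffuse distribution and a family of pairs $(X,T)$ with the following properties. Each $T$ makes on average at most $k$ errors. Every black-box algorithm that succeeds with probability at least $1/2$ for each pair has*

$$N+q\ge2^{\gamma\min\{k^2,\ k\log(n/k)\}}.$$

**Proof.** Put

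$$\kappa=\lfloor k/6\rfloor,\qquad m=\min\{\lfloor n/4\rfloor,\lfloor\kappa e^{\kappa/4}\rfloor\},\qquad p=2\kappa/m,\qquad r=n-2m-1.$$

Then $\kappa\ge\max\{8,k/7\}$, $r\ge n/2-1$, and

$$1/p\ge\min\{e^{\kappa/8},\sqrt{n/k}\}\ge2.\tag{4}$$

*The feasible sets.* The variables are $a_1,\dots,a_m$, $b_1,\dots,b_m$, a string of $r$ bits, and a switch. Let $f$ assign a string in $\{0,1\}^r$ to each $S\subset\{1,\dots,m\}$. Write $\chi_S$ for the incidence vector of $S$ and $\bar S$ for its complement. The set $X_f$ consists of the vectors

$$x_S=(\chi_S,\chi_{\bar S},f(S),0)\qquad\text{and}\qquad(\chi_S,\chi_{\bar S},\sigma,1),$$

for all $S$ and all $\sigma\in\{0,1\}^r$.

*The costs.* Put $B=2n^4$ and $A=(n+4)B$. Each cost is an offset plus a uniform element of $\{1,\dots,B\}$, all choices being independent. The offset is 0 for the string bits, $nB$ for the switch, and $A$ for each $b_j$. For each $a_j$ it is 0 with probability $p$ and $2A$ otherwise. This distribution is diffuse with mesh 2.

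Fix $c$ in the support, and let $S=S(c)$ be the set of $j$ for which $a_j$ has offset 0. A string costs less than $nB$. The switch costs more than $nB$ and at most $(n+1)B$. Each index at which a solution departs from $S$ adds more than $(n+3)B$ to the cost of the $a$- and $b$-variables. It follows that:

- $x_S$ is the unique optimal solution;
- the best solution with the opposite value of $a_j$ or $b_j$ is $x_{S\triangle\{j\}}$;
- the best solution with the opposite value of a string bit or of the switch keeps $S$ and has the switch on. These tolerances are therefore determined by $c$ and $x_S$.

*The procedure.* Let $T$ return 0 unless $c$ is in the support and $x=x_{S(c)}$. Let it also return 0 for the variables $a_j$ and $b_j$ whenever $j\in S$ or $|S|<\kappa$. In all other cases it is exact. We have $\mathbb E|S|=2\kappa$, and Chernoff's bound gives $\Pr[|S|<\kappa]\le e^{-\kappa/4}$. So the expected number of errors is at most $4\kappa+2me^{-\kappa/4}\le6\kappa\le k$.

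*The bound.* Choose $f$ uniformly at random. Let $S_1,\dots,S_N$ be the sets belonging to the solved instances. Let $\mathcal R$ consist of these sets and all supersets of those among them that have at least $\kappa$ elements. The answers of $T$ at $x_S$ with $S\in\mathcal R$ depend on $f$ only through its restriction to $\mathcal R$.

Consider a simulated run in which, for $S\notin\mathcal R$, every vector with set $S$ and the switch off is declared infeasible and receives the answer 0 from $T$. This run is independent of the values of $f$ outside $\mathcal R$. It agrees with the real run until some $x_S$ with $S\notin\mathcal R$ is submitted. Each of its calls, and its output, equals such a vector with probability at most $2^{-r}$.

The set of the new instance belongs to $\mathcal R$ with probability at most $e^{-\kappa/4}+Np^\kappa$. Hence the success probability, averaged over $f$, is at most

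$$e^{-2}+Np^\kappa+(q+1)2^{-r}.$$

If $q\ge2^{n/2-5}$, the theorem holds for any $\gamma\le1$, since $n/2-5\ge k\log(n/k)$ in the stated range. Otherwise the last term is below $1/10$. Success probability $1/2$ then requires $N\ge p^{-\kappa}/4\ge p^{-3\kappa/4}$, and (4) completes the proof. □

For large $n$ and $\log n\le k\le n/6$, Theorems 2 and 3 show that the black-box effort needed for success probability $1/2$ is $(n/k)^{\Theta(k)}$.

**Remark 1.** Condition (a) of Theorem 1 cannot be dropped for black-box algorithms. In the construction above, make $T$ exact at every optimal solution of every cost vector in the support, and take $N=0$. Then $T$ never errs on the distribution. Yet $\mathcal R$ is empty, so the average success probability is at most $(q+1)2^{-r}$.

## 3. Postoptimality analysis of three-index assignments

For a structured problem, the solved instances can sometimes be produced by the algorithm itself. In the axial three-index assignment problem of order $m$, each of the $n=m^3$ triples in $\{1,\dots,m\}^3$ has a cost. One has to choose $m$ triples of minimum total cost, no two of which agree in any position. Heuristics for random instances are analyzed by Frieze and Sorkin [8]. We know of no polynomial algorithm that solves such instances exactly with high probability.

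We use the following result of Frankston et al. [6]. There is a constant $K_0$ such that, for independent uniform costs on $[0,1]$, the expected optimal value is at most $K_0/m$.

By a *random $(m,R)$-instance* we mean one of order $m$ with independent uniform costs on $\{1,\dots,R\}$. Here $R$ is a power of two with $R\ge4m^{12}$. Rounding up shows that the expected optimal value is at most $KR/m$, where $K=K_0+1$.

**Theorem 4.** *There is a constant $k_0>0$ with the following property. Suppose that, for all sufficiently large $m$ and all $R$ as above, a polynomial procedure misses on average at most $k(m)\le k_0$ tolerances of a random $(m,R)$-instance by more than $R/(20m^{12})$. Then a randomized polynomial algorithm, which is given no solved instance, solves a random $(m,R)$-instance with probability at least $1-20k(m)-O(m^{-3})$.*

**Proof.** Let $M$ be the order of the instance to be solved. We keep $R$ fixed and work through the orders $m\le M$. At order $m$ we use the mesh $L=R/B$, where $B$ is the least power of two with $B\ge m^{12}$. The distribution is then diffuse, and $L/10\ge R/(20m^{12})$. So the event $\Gamma$ in the proof of Theorem 1, taken for a checked sweep, fails with probability at most $\xi_m=5k(m)+16/m^3$.

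Put $\varepsilon_m=4\xi_m+2^{-M}$ and $k_0=1/(16000K)$. Choose a constant $m_0$ such that the hypothesis applies and $\varepsilon_m\le1/(400K)$ whenever $m_0\le m\le M$. Orders up to $m_0$ are solved by enumeration.

For each $m\ge m_0$ we build a list of $2M$ random instances with feasible solutions. The algorithm $A_m$ performs a checked sweep from each entry and returns the best result. We call the list *good* if, given the list, $A_m$ fails on a new random instance with probability at most $\varepsilon_m$.

Suppose first that the entries are independent and that each listed solution is optimal with probability at least $3/4$. We claim that the list is good with probability at least $1-2^{-M}$.

Call a new instance *easy* if, conditional on it, $\Gamma$ fails with probability at most $1/4$. By Markov's inequality, an instance is easy with probability at least $1-4\xi_m$. For an easy instance, each sweep succeeds independently with probability at least $3/4-1/4=1/2$. So the probability that the instance is easy and $A_m$ fails is at most $2^{-2M}$. Markov's inequality, applied to the choice of the list, proves the claim.

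Suppose next that the list of order $m-1$ is good. Draw an instance of order $m$. For each triple $t$, delete the three indices of $t$, apply $A_{m-1}$ to the remaining instance, and add $t$ to the result. Keep the best of the $m^3$ solutions obtained. It is optimal if $A_{m-1}$ succeeds for at least one triple of an optimal solution.

Call a triple *cheap* if it costs at most $20KR/m^2$. With probability at least $9/10$, the optimal value is at most $10KR/m$. In that case an optimal solution contains at least $m/2$ cheap triples.

The instance left by deleting $t$ is a random $(m-1,R)$-instance, independent of the cost of $t$. Hence the expected number of cheap triples for which $A_{m-1}$ fails is at most

$$m^3\cdot\frac{20K}{m^2}\cdot\varepsilon_{m-1}\le\frac m{20}.$$

This number reaches $m/2$ with probability at most $1/10$. The solution we keep is therefore optimal with probability at least $4/5$. Repeating the construction independently $2M$ times gives a list of order $m$ to which the claim applies.

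By induction, all lists are good with probability at least $1-M2^{-M}$. Thus $A_M$ fails with probability at most

$$M2^{-M}+\varepsilon_M=20k(M)+O(M^{-3}).$$

The number of sweeps is polynomial in $M$. □

## 4. Concluding remarks

For diffuse costs, the difficulty of postoptimality analysis is not confined to exceptional cost vectors or to exact answers. The conclusions for random costs are relative to the hardness of random instances, which does not follow from NP-hardness of the problem. For example, the asymmetric traveling salesman problem with independent uniform costs was recently shown to be solvable in polynomial expected time [5]. Only Corollary 1 has a worst-case conclusion.

Our bounds leave a gap below $k=\log n$. For a fixed success probability, polynomial effort suffices when $k$ is bounded. For black-box algorithms it does not suffice when $k/\sqrt{\log n}\to\infty$. We do not know where the transition lies. We also do not know whether the factor $n^5$ in Proposition 1 can be removed, or whether the results extend to dependent costs such as Euclidean distances.

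## References

[1] N. Alon, S. Hoory, N. Linial, The Moore bound for irregular graphs, Graphs Combin. 18 (2002) 53–57.

[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[3] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. System Sci. 47 (1993) 549–595.

[4] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099–1135.

[5] Exact asymmetric TSP in polynomial expected time, preprint, arXiv:2612.33861, 2026.

[6] K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, Ann. of Math. 194 (2021) 475–495.

[7] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, preprint, arXiv:2611.01584, 2026.

[8] A. Frieze, G.B. Sorkin, Efficient algorithms for three-dimensional axial and planar random assignment problems, Random Structures Algorithms 46 (2015) 160–196.

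[9] M. Henzinger, A. Lincoln, B. Saha, The complexity of average-case dynamic subgraph counting, in: Proc. ACM-SIAM Symposium on Discrete Algorithms, 2022, pp. 459–498.

[10] R. Impagliazzo, A. Wigderson, Randomness vs time: derandomization under a uniform assumption, J. Comput. System Sci. 63 (2001) 672–688.

[11] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[12] R. Ramaswamy, N. Chakravarti, Complexity of determining exact tolerances for min-sum and min-max combinatorial optimization problems, Working Paper WPS-247/95, Indian Institute of Management, Calcutta, 1995.

[13] A.S. Schulz, On the relative complexity of 15 problems related to 0/1-integer programming, in: Research Trends in Combinatorial Optimization, Springer, Berlin, 2009, pp. 399–428.

[14] S. Van Hoesel, A. Wagelmans, On the complexity of postoptimality analysis of 0/1 programs, Discrete Appl. Math. 91 (1999) 251–263.
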